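\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[left=2cm,right=2.5cm,top=2.5cm,bottom=2.5cm]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\Cop}{\mathcal C}
\newcommand{\oF}{\overline F}
\newcommand{\oH}{\overline H}
\newcommand{\sH}{\mathsf H}
\newcommand{\sg}{\mathsf g}
\newcommand{\wt}{\widetilde}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}

\begin{document}
\begin{frontmatter}

\title{Dependent Censoring with Nonparametric Copula and Margins:\\ Identification and Rates Based on Reflected Laguerre Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under dependent censoring, the follow-up time and the censoring indicator do not determine the survival function. The usual remedies fix the copula, restrict the form of a margin, or use covariates. We show that a nonparametric copula and two nonparametric margins can be identified together, without covariates. The copula ranges over a convex class that is dense among all copulas. It contains the Gaussian copulas with nonnegative correlation, the usual extreme-value copulas and, after a reflection, squared Laguerre copulas of every degree. The margins need only be continuous, and smooth and nondegenerate at time zero. In the Extended Generalized Marshall--Olkin (EGMO) model with reflected Laguerre dependence, an analytic common shock is identified as well, even when ties are not recorded. At fixed degrees, the joint survival function is estimable at rate $n^{-1/2}$ for almost every parameter. For infinite Laguerre series and analytic margins, the minimax rate for the survival function is $\exp\{-(\log n)^{1/2+o(1)}\}$.
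\end{abstract}

\begin{keyword}
Dependent censoring \sep EGMO models \sep Nonparametric identification \sep Laguerre expansions \sep Quasi-analyticity \sep Minimax rates
\end{keyword}

\end{frontmatter}

\section{Introduction}
When a lifetime $T$ is censored by a time $C$, one records their minimum and which of them came first. Every such law can be reproduced by an independent pair \cite{Tsi75}, and without further assumptions the survival function of $T$ is only bounded \cite{Pet76}. The central question about dependent censoring is therefore which assumptions allow the dependence to be learned from the data.

The existing answers are of three kinds. If the copula is known, the margins are identified \cite{ZK95,RW01}. If the copula is unknown, a margin is given a specific form: both margins are parametric in \cite{CVK23}, one is exponential in \cite{Wan23}, and they are known or linked to each other in \cite{SJVK13}; see also \cite{Arch26} for Archimedean classes. Finally, covariates can supply the missing variation, through a regression model \cite{HH89,AvdB03,DVK24,DHa24} or an exclusion restriction \cite{HLW23,Ted26}. We know of no earlier result without covariates in which the copula and both margins all range over nonparametric classes.

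The EGMO model \cite{PK15,Hel25} adds an independent common shock to a dependent pair of individual shocks. When the individual shocks are independent, the Kaplan--Meier estimator is consistent, but the common shock is not identified unless ties are recorded \cite{EH24,GHW26}. For a parametric copula and parametric margins, it is identified under the conditions of \cite{CG26}. Fradi, Helali and Bousselmi \cite{FHB26} aim at a nonparametric treatment. In the manner of \cite{GN87}, they expand the square roots of the densities in Laguerre polynomials, so that the parameters lie on spheres, and they argue that the expansion restores identifiability as the degrees grow. As it stands it cannot, because the bivariate expansion soon has more coefficients than the observed law (Section~\ref{sec:dep}).

In this paper, we show that their aim can be reached after one change. We reflect the squared Laguerre copula, so that its exponential tail governs the early failures. Near time zero, the observed sub-densities are then functions of both $t$ and $\log t$. We prove that these two variables can be separated, so that data carried by a curve determine a function of two variables. The argument applies to a much larger class of copulas, and it leaves the margins unspecified. Theorem~\ref{th:ties} identifies the copula and all margins when ties are recorded or there is no common shock. Theorem~\ref{th:hidden} identifies a hidden common shock as well.

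We then determine how much this identification is worth statistically. On the spheres of any fixed dimensions, the parametric rate is attained at almost every parameter (Theorem~\ref{th:rootn}). When the copula is an infinite Laguerre series, the best possible rate is faster than every power of $\log n$ and slower than every power of $n$, and we find its exponent (Theorem~\ref{th:minimax}).

Several ingredients are borrowed. Reading identifying information at the origin of time goes back at least to \cite{HH89}, and it is also used in \cite{CVK23,Ted26}. Our condition on the copula is an analytic strengthening of the joint tail model of Ledford and Tawn \cite{LT96}. The separation of variables rests on Watson's uniqueness theorem \cite{Wat12}. The lower bound uses Hermite's approximants to the exponential function; polynomials that are very small on the exponential curve are studied in \cite{CP03}.

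Section~\ref{sec:model} fixes the model and Section~\ref{sec:dep} introduces the class of copulas. Section~\ref{sec:id} decomposes the observed law and states the identification results. Section~\ref{sec:est} treats estimation, Section~\ref{sec:lim} gives examples and counterexamples, and Section~\ref{sec:con} concludes. All proofs are in Section~\ref{sec:app}.

\section{Model description and notations}\label{sec:model}
A \emph{model} is a quadruple $M=(\Cop,F_1,F_2,F_3)$, made of a copula and three distribution functions. Let $(U_1,U_2)$ have distribution function $\Cop$ and put $X_i=\inf\{t:F_i(t)\ge U_i\}$ for $i=1,2$. Let $X_3$ be independent of $(U_1,U_2)$, with distribution function $F_3$. Then
\[
T=\min(X_1,X_3),\qquad C=\min(X_2,X_3),\qquad Y=\min(T,C),\qquad \delta=\mathbf 1_{\{T\le C\}}.
\]
Mass at infinity is allowed, and $F_3\equiv0$ gives the ordinary copula model for dependent censoring. We observe $(Y,\delta)$. We say that \emph{ties are recorded} if $\mathbf 1_{\{T=C\}}$ is observed too.

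We write $\oF=1-F$ and $f=F'$, and $\Pi(u,v)=uv$ is the independence copula. Then $\oF_T=\oF_1\oF_3$ and
\[
\PP(T>s,C>t)=\oF_3(\max(s,t))\{1-F_1(s)-F_2(t)+\Cop(F_1(s),F_2(t))\}.
\]
For $k=0,1$, let $H_k(t)=\PP(Y\le t,\delta=k)$, let $g_k$ be its density where it exists, and put $\oH=1-H_0-H_1$. Objects attached to a second model $\wt M$ carry a tilde. We use the following assumptions on the margins.
\begin{enumerate}
\item[$(\mathbf H_1)$] Each $F_i$ is continuous, with $F_i(0)=0$ and $F_i<1$ on $[0,\infty)$, and is $C^\infty$ on some interval $[0,t_0]$. Moreover, $f_1(0)>0$ and $f_2(0)>0$.
\item[$(\mathbf H_2)$] Some derivative of $F_2/F_1$, of order at least one, is nonzero at $t=0$.
\end{enumerate}
Apart from continuity and $F_i<1$, these concern only an arbitrarily short initial period. If $F_1$ and $F_2$ are proper and real-analytic on $[0,\infty)$, then $(\mathbf H_2)$ just says that $F_1\ne F_2$.

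\section{Dependence properties}\label{sec:dep}
\subsection{A nonparametric class of copulas}
We describe a copula by
\[
R(x,y)=e^{x+y}\,\Cop(e^{-x},e^{-y})-1,\qquad x,y\ge0 .
\]
This is Sibuya's dependence function minus one, in logarithmic coordinates. It is continuous, it vanishes on both axes, and $R\equiv0$ means independence.

A \emph{wide sector} is a set $\Sigma=\{z\in\mathbb C:|z|>r_0,\ |\arg z|<\beta\}$ with $\pi/2<\beta<\pi$. A function of $z\in\Sigma$, and possibly of other complex variables, is \emph{tame} if it is holomorphic and is $O(e^{\epsilon|z|})$ for every $\epsilon>0$, uniformly in the other variables.

\begin{defi}
The class $\mathcal A$ consists of the copulas with the following two properties.
\begin{enumerate}
\item[(A1)] $R$ is real-analytic on $(0,\infty)^2$. For every $j\ge0$, $\partial_x^jR(x,y)\to0$ as $y\downarrow0$, locally uniformly in $x>0$, and the same holds with $x$ and $y$ exchanged.
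\item[(A2)] Every $(a_0,b_0)\in\RR^2$ has a complex neighbourhood $\mathcal N$ such that
\[
R(z+a,z+b)=\sum_k e^{\gamma_kz}\,\omega_k(z,a,b)
\]
for real $(a,b)\in\mathcal N$ and large real $z$. Here the sum is finite, $0\le\gamma_k<1$, and the $\omega_k$ are tame on $\Sigma\times\mathcal N$ for some wide sector $\Sigma$.
\end{enumerate}
The subclass $\mathcal A^*$ consists of the members of $\mathcal A$ for which $R$ extends to a real-analytic function on $\RR^2$. The set of models that satisfy $(\mathbf H_1)$ and have $\Cop\in\mathcal A$ is denoted by $\mathcal M$.
\end{defi}
Condition (A2) says that $\Cop(su,sv)$ is a finite sum of terms $s^{2-\gamma_k}$, each multiplied by a regular function of $\log s$. The exponents $\gamma_k$ are unknown. A copula in $\mathcal A$ has an analytic density, so it gives positive mass to every nonempty open subset of the unit square.

\subsection{Reflected Laguerre copulas}
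Let $L_0,L_1,\dots$ be the Laguerre polynomials, which are orthonormal for the weight $e^{-t}$. For $V=(v_{ij})$ in the unit sphere $\mathcal S^{mp-1}$, consider the density
\begin{equation}\label{eq:sq}
e^{-s-t}P_V(s,t)^2\quad (s,t\ge0),\qquad P_V(s,t)=\sum_{i<m}\sum_{j<p}v_{ij}L_i(s)L_j(t).
\end{equation}
In \cite{FHB26} this is the density of $(X_1,X_2)$. For fixed $F_3$, the observed law then depends on $V$ only through the integrals of \eqref{eq:sq} over the two half-lines that start at $(t,t)$. Each is $e^{-2t}$ times a polynomial of degree at most $2(m+p-2)$. By invariance of domain, $V$ is not even locally identified once $mp>4(m+p)$.

We use \eqref{eq:sq} differently. Let $(E_1,E_2)$ have this density, with marginal survival functions $S_1$ and $S_2$. The \emph{reflected Laguerre copula} $\Cop_V$ is the distribution function of $(S_1(E_1),S_2(E_2))$. Thus large values of $E_i$ correspond to early failures. We call $V$ \emph{admissible} if $P_V$ vanishes identically on no horizontal or vertical line of $\RR^2$.

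We also use infinite series. Given positive weights $\sigma=(\sigma_i)_{i\ge1}$ that decay at least geometrically, let $\mathcal L(\sigma)$ be the set of copulas whose density satisfies
\[
\mathfrak c(e^{-x},e^{-y})=1+\sum_{i,j\ge1}\vartheta_{ij}L_i(x)L_j(y),\qquad|\vartheta_{ij}|\le\sigma_i\sigma_j .
\]

\begin{prop}\label{pr:class}
The classes $\mathcal A$ and $\mathcal A^*$ are convex, contain $\Pi$, and are invariant under exchange of the two coordinates. Moreover:
\begin{enumerate}
\item[(i)] $\Cop_V\in\mathcal A^*$ for all degrees and all admissible $V$. These copulas are uniformly dense in the set of all copulas.
\item[(ii)] $\mathcal A$ contains the Gaussian copulas with correlation $\rho\in[0,1)$.
\item[(iii)] $\mathcal A$ contains every extreme-value copula $\exp\{-\ell(-\log u,-\log v)\}$ such that $\ell$ is real-analytic on $(0,\infty)^2$ and, for all $j\ge1$, $(r\partial_r)^j\ell(1,r)$ and $(r\partial_r)^j\ell(r,1)$ tend to $0$ as $r\downarrow0$. This covers the Gumbel, Galambos and H\"usler--Reiss families.
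\item[(iv)] If $\sigma_i=O(r^i)$ with $r<1$ and $\Cop\in\mathcal L(\sigma)$, then $R$ is entire and $|R(x,y)|\le Ke^{r(|x|+|y|)/(1-r)}$, where $K$ depends only on $\sigma$ and $r$. In particular, $\mathcal L(\sigma)\subset\mathcal A^*$ if $\sigma_i^{1/i}\to0$.
\end{enumerate}
\end{prop}

\section{Decomposition of the observed law and identification}\label{sec:id}
\subsection{Separating the logarithm}
Under $(\mathbf H_1)$, the functions
\[
a(t)=-\log\frac{F_1(t)}t,\qquad b(t)=-\log\frac{F_2(t)}t,\qquad w=a-b=\log\frac{F_2}{F_1},\qquad\kappa=\oF_3e^{-a}
\]
are smooth near $t=0$. For a free variable $z$, define
\begin{align}
\sH(t,z)&=\oF_T\oF_2+\oF_3F_1F_2\,R,\label{eq:H}\\
\sg_0(t,z)&=\oF_Tf_2-\oF_3F_1f_2\,(R-R_y),\label{eq:g0}\\
\sg_1(t,z)&=f_T\oF_2+F_2\{(f_3F_1-\oF_3f_1)R+\oF_3f_1R_x\}.\label{eq:g1}
\end{align}
Here $R$ and its partial derivatives are evaluated at $(z+a(t),z+b(t))$, and all other functions at $t$. We have $\partial_u\Cop=v(1+R-R_x)$ and $\partial_v\Cop=u(1+R-R_y)$. Hence, for small $t>0$,
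\begin{equation}\label{eq:curve}
\oH(t)=\sH(t,-\log t),\qquad g_k(t)=\sg_k(t,-\log t).
\end{equation}
The data thus give \eqref{eq:H}--\eqref{eq:g1} on one curve. The first lemma shows that they give much more. We write $\varphi\simeq\psi$ when two smooth functions of $t$ have the same Taylor series at $0$. Throughout this section, $\tau>0$ is an arbitrary length of follow-up.

\begin{lem}\label{lem:free}
Let $M,\wt M\in\mathcal M$ give the same law of $(Y,\delta)$ on $\{Y\le\tau\}$. Then, for all large $z$,
\[
\sH(\cdot,z)\simeq\wt\sH(\cdot,z),\qquad\sg_0(\cdot,z)\simeq\wt\sg_0(\cdot,z),\qquad\sg_1(\cdot,z)\simeq\wt\sg_1(\cdot,z).
\]
In particular, $f_2(0)=g_0(0+)$ and $f_1(0)+f_3(0)=g_1(0+)$ are the same in both models.
\end{lem}

\subsection{Recovering the margins}
At $z=-b(t)$ the second argument of $R$ is zero, so the dependence terms disappear from \eqref{eq:H} and \eqref{eq:g1}:
\begin{equation}\label{eq:edge}
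\sH(t,-b(t))=\oF_T(t)\oF_2(t),\qquad\sg_1(t,-b(t))=f_T(t)\oF_2(t).
\end{equation}
The Kaplan--Meier estimator targets the ratio $\sg_1/\sH$ at $z=-\log t$. The true hazard of $T$ is the same ratio at $z=-b(t)$. Since $b$ depends only on $F_2$, \eqref{eq:edge} is a closed system for $(F_T,F_2)$. The following assumption ensures that the point $z=-b(t)$ can be reached.
\begin{enumerate}
\item[$(\mathbf H_3)$] Either $\Cop\in\mathcal A^*$ or $f_1(0)<f_2(0)$.
\end{enumerate}
It holds automatically if the observed law satisfies $g_0(0+)>g_1(0+)$.

\begin{lem}\label{lem:jets}
In Lemma~\ref{lem:free}, suppose that both models satisfy $(\mathbf H_3)$. Then $F_T\simeq\wt F_T$ and $F_2\simeq\wt F_2$. Moreover, for every $y>0$,
\begin{equation}\label{eq:jets}
\kappa\,R(y+w,y)\simeq\wt\kappa\,\wt R(y+\wt w,y),\qquad\kappa\,R_y(y+w,y)\simeq\wt\kappa\,\wt R_y(y+\wt w,y).
\end{equation}
\end{lem}

Once the copula is known, the margins follow without any smoothness. This is the theorem of Zheng and Klein \cite{ZK95}, which we prove in the form that we need.

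\begin{lem}\label{lem:ZK}
In Lemma~\ref{lem:free}, if $\Cop=\wt\Cop$ and $F_3=\wt F_3$ on $[0,\tau]$, then $F_1=\wt F_1$ and $F_2=\wt F_2$ on $[0,\tau]$.
\end{lem}

\subsection{Identification theorems}
\begin{theo}[Recorded ties, or no common shock]\label{th:ties}
Let $M\in\mathcal M$ satisfy $(\mathbf H_2)$ and $f_1(0)\ne f_2(0)$. Let $\wt M\in\mathcal M$ give the same law of $(Y,\delta,\mathbf 1_{\{T=C\}})$ on $\{Y\le\tau\}$. Then $\wt\Cop=\Cop$ on the whole unit square, and $\wt F_i=F_i$ on $[0,\tau]$ for $i=1,2,3$.
\end{theo}
In the ordinary copula model there are no ties, so $(Y,\delta)$ alone identifies the copula and both margins. Neither a copula family nor a family of margins has to be chosen. The case $\Cop=\Pi$ is included, so independent censoring is an identified hypothesis within $\mathcal M$.

\begin{theo}[Hidden common shock]\label{th:hidden}
Let $M,\wt M\in\mathcal M$ satisfy $(\mathbf H_3)$, with $F_3$ and $\wt F_3$ real-analytic on $[0,\tau]$. Suppose that they give the same law of $(Y,\delta)$ on $\{Y\le\tau\}$.
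\begin{enumerate}
\item[(a)] If $M$ satisfies $(\mathbf H_2)$ and $\Cop\ne\Pi$, then $\wt\Cop=\Cop$, and $\wt F_i=F_i$ on $[0,\tau]$ for $i=1,2,3$.
\item[(b)] If both models satisfy $(\mathbf H_2)$, then $\wt\Cop=\Cop$, and $\wt F_T=F_T$ on $[0,\tau]$.
\item[(c)] If $F_1$ and $\wt F_1$ are real-analytic on $[0,\tau]$, then $\wt F_T=F_T$ on $[0,\tau]$, with no further condition.
\end{enumerate}
\end{theo}
By (a), two observed functions of one variable determine three unknown margins and an unknown function of two variables. Dependence between the individual shocks is what reveals the common shock.

\section{Estimation and asymptotic properties}\label{sec:est}
\subsection{The estimator}
We observe $n$ independent copies of $(Y,\delta)$, without recorded ties, and choose the unit of time so that $\tau=1$. Put
\[
\Delta(M,\wt M)=\max_{k=0,1}\ \sup_{0\le t\le1}|H_k(t)-\wt H_k(t)| .
\]
Given a class of models, fix a $\Delta$-dense sequence in it. Let $\widehat M_n$ be the first term whose distance to the empirical sub-distribution functions is within $1/n$ of the infimum. If $M$ belongs to the class, the Dvoretzky--Kiefer--Wolfowitz inequality gives
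\begin{equation}\label{eq:DKW}
\PP\{\Delta(\widehat M_n,M)>2\epsilon+1/n\}\le4e^{-2n\epsilon^2}.
\end{equation}

\subsection{Fixed degrees}
Fix $m,p\ge3$ and $d\ge2$. As in \cite{FHB26}, a vector $W_i\in\mathcal S^{d-1}$ defines the density $f_i(t)=e^{-t}\{\sum_{l<d}w_{il}L_l(t)\}^2$. The parameter $\theta=(V,W_1,W_2,W_3)$ defines the model $(\Cop_V,F_1,F_2,F_3)$. Let $\Theta^\circ$ be the set of $\theta$ such that $V$ is interior to the admissible set, $\sum_lw_{1l}>0$ and $\sum_lw_{2l}>0$. Up to the irrelevant signs of $W_1$ and $W_2$, this removes only a null set from the product of spheres.

By Theorem~\ref{th:hidden}, the joint law of $(T,C)$ is identified whenever $V$, viewed as a matrix, has rank at least two and $W_1\ne W_2$. This holds against competitors of all degrees at once.

\begin{theo}[Parametric rate]\label{th:rootn}
Let $\Theta\subset\Theta^\circ$ be compact and compute $\widehat M_n$ over $\Theta$. For almost every $\theta\in\Theta$ and all $s,t\ge0$,
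\[
\PP_{\widehat M_n}(T>s,C>t)-\PP_\theta(T>s,C>t)=O_P(n^{-1/2}).
\]
\end{theo}

\subsection{Infinite series}
Let $\mathcal D\subset\mathbb C$ be a bounded convex open neighbourhood of $[0,1]$. Let $\mathcal P=\mathcal P(\sigma,\mathcal D,B)$ be the class of models such that:
\begin{itemize}
\item $\Cop\in\mathcal L(\sigma)$ and $(\mathbf H_1)$ holds, with $f_1(0),f_2(0)\ge1/B$;
\item the restrictions of $F_1,F_2,F_3$ to $[0,1]$ extend holomorphically to $\mathcal D$, with modulus at most $B$.
\end{itemize}
The minimax risk for the survival function of $T$ is
\[
\mathcal R_n=\inf_{\widehat F}\ \sup_{M\in\mathcal P}\ \mathbb E_M\sup_{0\le t\le1}|\widehat F(t)-F_T(t)| ,
\]
where the infimum is over all estimators based on the full sample.

\begin{theo}[Minimax rate]\label{th:minimax}
Assume that $\sigma_i=O(10^{-i})$ and $1/i!=O(\sigma_i)$, and that $B$ is large enough in terms of $\mathcal D$. There are constants $c,K>0$ with the following properties.
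\begin{enumerate}
\item[(a)] If $M,\wt M\in\mathcal P$ and $\Delta(M,\wt M)\le\epsilon\le1$, then
\[
\sup_{0\le t\le1}|F_T(t)-\wt F_T(t)|\le K\exp\{-c\sqrt{\log(1/\epsilon)}\}.
\]
\item[(b)] For all large $n$,
\[
\exp\{-K\sqrt{\log n}\,\log\log n\}\le\mathcal R_n\le\exp\{-c\sqrt{\log n}\},
\]
and $\widehat M_n$, computed over $\mathcal P$, attains the upper bound.
\end{enumerate}
\end{theo}
The exponent $1/2$ is the same for geometric and for factorial decay of the coefficients. The lower bound remains true if the common shock is known to be absent. By (a), any estimator with values in $\mathcal P$ that fits the observed law at a polynomial rate attains the optimal exponent.

\section{Examples and counterexamples}\label{sec:lim}
Take exponential margins with rates $2$, $1.5$ and $3$, as in the simulations of \cite{FHB26}. With any admissible $\Cop_V\ne\Pi$, Theorem~\ref{th:hidden} recovers the entire model from $(Y,\delta)$, without using the exponential form. With a mixture of Gaussian and Gumbel copulas from Proposition~\ref{pr:class} and recorded ties, Theorem~\ref{th:ties} does the same.

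The conditions exclude real exceptions. If $\Cop=\Pi$ and ties are not recorded, the data depend on $F_1$ and $F_3$ only through $\oF_1\oF_3$ \cite{EH24}. Two further exceptions are the following.

\begin{prop}\label{pr:lim}
\begin{enumerate}
\item[(a)] Let $\Cop$ have an almost everywhere positive density and be $C^\infty$ on $[0,\epsilon)^2$ for some $\epsilon>0$. For any margins satisfying $(\mathbf H_1)$, the observed law, ties included, is also that of a model in $\mathcal M$ with copula $\Pi$.
\item[(b)] For every $w_0\in\RR$, there is a copula $\Cop\in\mathcal A^*$, different from $\Pi$, for which the same conclusion holds whenever $F_2=e^{w_0}F_1$ near $0$.
\end{enumerate}
\end{prop}
Part (b) shows that $(\mathbf H_2)$ cannot be dropped. Part (a) applies to the Frank, Farlie--Gumbel--Morgenstern and survival Clayton copulas. It also applies to the unreflected copula of \eqref{eq:sq}, when both marginal densities are positive at zero. No class that contains $\Pi$ and one of these other copulas can satisfy Theorem~\ref{th:ties}. The reflection is therefore essential.

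\section{Concluding remarks}\label{sec:con}
Dependent censoring can be identified with a nonparametric copula, nonparametric margins and no covariates. The assumption that makes this possible is a contrast at time zero: the margins are smooth there, whereas the dependence is not. This assumption must be justified on subject-matter grounds, and Proposition~\ref{pr:lim} shows what happens without it. Theorem~\ref{th:minimax} shows that even under it, learning an infinite-dimensional dependence structure is slow.

Several questions remain. Margins whose density is zero or infinite at the origin are not covered. Nor is a hidden shock when $(\mathbf H_3)$ fails. We have given rates only for the two Laguerre models, and the bounds of Theorem~\ref{th:minimax} differ by a factor $\log\log n$ in the exponent. We have not studied the numerical computation of $\widehat M_n$.

\section{Appendix}\label{sec:app}
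The letters $K$ and $c$ denote positive constants that may change from line to line.

\subsection*{Appendix A. Proof of Proposition \ref{pr:class}}
The first sentence follows from the definitions. We use the following fact about inversion. Let $\lambda(\zeta)=O(\log|\zeta|)$ be holomorphic for large $|\zeta|$ with $|\arg\zeta|<5\pi/6$, and real on the real axis. For large $|x|$ with $|\arg x|<3\pi/4$, Rouch\'e's theorem gives exactly one root of $\zeta+\lambda(\zeta)=x$ in the disc $|\zeta-x|<|x|/10$. This root is holomorphic in $x$, is real for real $x$, and equals $x+O(\log|x|)$. We apply this at $x=z+a$ and $x=z+b$, with $a,b$ bounded, $|z|$ large and $|\arg z|<2\pi/3$.

(i) The joint survival function of $(E_1,E_2)$ is $e^{-s-t}Q(s,t)$ for a polynomial $Q$. The identity
\[
S_1(s)=e^{-s}Q(s,0)=\int_s^\infty\!\!\int_0^\infty e^{-r-t}P_V(r,t)^2\,dt\,dr
\]
defines $S_1$ for all real $s$. If $V$ is admissible, then $S_1'<0$ on $\RR$ and $S_1(-\infty)=\infty$. So $-\log S_1$ is an analytic diffeomorphism of $\RR$. Let $\xi_1$ be its inverse, and define $\xi_2$ likewise. Then
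\[
1+R(x,y)=\frac{Q(\xi_1(x),\xi_2(y))}{Q(\xi_1(x),0)\,Q(0,\xi_2(y))}.
\]
This is real-analytic on $\RR^2$, jointly with $V$ in the interior of the admissible set. It equals $1$ on the axes, which gives (A1). The inversion fact, with $\lambda(\zeta)=-\log Q(\zeta,0)$ and $\lambda(\zeta)=-\log Q(0,\zeta)$, shows that $R(z+a,z+b)$ is holomorphic with polynomial growth on a wide sector. This gives (A2).

For density, it suffices to approximate an absolutely continuous copula. Let $(U_1,U_2)$ have this law. The square root of the density of $(-\log U_1,-\log U_2)$ lies in $L^2$, so its normalized Laguerre truncations give densities \eqref{eq:sq} that converge in $L^1$. The joint and marginal survival functions converge uniformly. Since copulas are Lipschitz, the $\Cop_V$ converge uniformly too. The inadmissible $V$ form a semialgebraic set of codimension at least $\min(m,p)-1$, because one horizontal or vertical line imposes $m$ or $p$ linear conditions. A small perturbation therefore makes $V$ admissible.

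(ii) Let $\Phi$ be the standard normal distribution function. Then
\[
\partial_u\Cop=\Phi\big(\{\Phi^{-1}(v)-\rho\Phi^{-1}(u)\}/\sqrt{1-\rho^2}\big).
\]
As $v\uparrow1$, this tends to $1$ and all its $u$-derivatives tend to $0$, locally uniformly in $u$. This gives (A1).

Mills' ratio satisfies $1-\Phi(s)\sim e^{-s^2/2}/(s\sqrt{2\pi})$, uniformly for $|\arg s|\le5\pi/12$. So the inversion fact applies to $\lambda(\zeta)=-\log\{1-\Phi(\sqrt{2\zeta})\}-\zeta$. It yields holomorphic solutions of $1-\Phi(s_1)=e^{-z-a}$ and $1-\Phi(s_2)=e^{-z-b}$, with $s_i^2=2z+O(\log|z|)$ and $s_i=\sqrt{2z}+o(1)$. Up to a constant factor, $\Cop(e^{-z-a},e^{-z-b})$ equals
\[
\exp\Big\{-\frac{s_1^2+s_2^2}{2(1+\rho)}-\frac{\rho(s_1-s_2)^2}{2(1-\rho^2)}\Big\}
\int_{\RR_+^2}\exp\Big\{-\frac{r_1(s_1-\rho s_2)+r_2(s_2-\rho s_1)+\frac12(r_1^2-2\rho r_1r_2+r_2^2)}{1-\rho^2}\Big\}dr .
\]
The integral is holomorphic, and it is bounded because $s_1-\rho s_2$ and $s_2-\rho s_1$ have positive real parts. Thus $1+R(z+a,z+b)$ is $e^{\gamma z}$ times a holomorphic function of polynomial growth, where $\gamma=2\rho/(1+\rho)\in[0,1)$.

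(iii) By homogeneity, $\log(1+R)=x\,k(y/x)$ with $k(r)=1+r-\ell(1,r)$. All the functions $(r\partial_r)^jk$, $j\ge0$, tend to $0$ as $r\downarrow0$. This and its mirror image give (A1). Next, $\ell(z+a,z+b)-z\ell(1,1)$ equals $z\{\ell(1+a/z,1+b/z)-\ell(1,1)\}$, which is bounded and holomorphic for large $|z|$. So (A2) holds with exponents $0$ and $2-\ell(1,1)$. The latter lies in $[0,1)$, since $\ell(1,1)=1$ would force $\ell=\max$, which is not analytic.

For the three named families, $\ell$ is symmetric and $\ell(1,r)$ equals respectively
\[
(1+r^\alpha)^{1/\alpha},\qquad1+r-r(1+r^\alpha)^{-1/\alpha},\qquad\Phi\Big(\alpha-\frac{\log r}{2\alpha}\Big)+r\,\Phi\Big(\alpha+\frac{\log r}{2\alpha}\Big).
\]
In each case, all derivatives with respect to $\log r$ tend to $0$ as $r\downarrow0$.

(iv) Since $\int_x^\infty e^{-s}L_i(s)ds=e^{-x}(L_i-L_{i-1})(x)$, we have
\[
R(x,y)=\sum_{i,j\ge1}\vartheta_{ij}\,(L_i-L_{i-1})(x)\,(L_j-L_{j-1})(y).
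\]
Now use $|L_i(x)|\le L_i(-|x|)$ and $\sum_{i\ge0}r^iL_i(-s)=(1-r)^{-1}e^{rs/(1-r)}$. \qed

\subsection*{Appendix B. Proof of Lemma \ref{lem:free}}
\emph{Step 1: Watson's theorem.} A tame function $\omega(z)$ that is $O(e^{-\eta z})$ on the positive axis, with $\eta>0$, is identically zero. We recall the proof. After a translation, $\omega$ is holomorphic on the closed sector $|\arg z|\le\beta$. Apply the Phragm\'en--Lindel\"of principle to its upper and lower halves, each of opening $\beta<\pi$. For every $\epsilon>0$, this gives
\[
\log|\omega(re^{i\varphi})|\le K_\epsilon+r\,\frac{\epsilon\sin|\varphi|-\eta\sin(\beta-|\varphi|)}{\sin\beta},\qquad|\varphi|\le\beta .
\]
Since $\beta>\pi/2$, a small $\epsilon$ gives $|\omega(z)|\le Ke^{-c|z|}$ on the closed right half-plane. A nonzero bounded holomorphic function on that half-plane satisfies $\int\log|\omega(is)|(1+s^2)^{-1}ds>-\infty$. Hence $\omega\equiv0$.

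Now let $h=\sum_ke^{\gamma_kz}\omega_k$ be a finite sum, with distinct $\gamma_k\ge0$ and tame $\omega_k$. If $h$ decays exponentially on the positive axis, then $h\equiv0$. Otherwise, the nonzero $\omega_k$ with the largest $\gamma_k$ would itself decay exponentially.

\emph{Step 2: separation.} Let $D(t,z)$ be the difference between the two models of one of the functions \eqref{eq:H}--\eqref{eq:g1}. Choose $\gamma<1$ larger than all the exponents in (A2) for the two models, at $(a(0),b(0))$ and $(\wt a(0),\wt b(0))$.

Every derivative $\partial_t^jD$ is a linear combination of $1$ and of derivatives in $(a,b)$ of $R(z+a,z+b)$ and $\wt R(z+a,z+b)$. The coefficients are smooth functions of $t$. By Cauchy's inequalities, derivatives in $(a,b)$ of tame functions are tame on a smaller neighbourhood. Therefore $h_j(z)=\partial_t^jD(0,z)/j!$ is a sum of the kind treated in Step 1. Also $\partial_t^jD(t,z)=O(e^{\gamma z})$ as $z\to+\infty$, uniformly for small $t$.

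Suppose that $h_0,\dots,h_{j-1}$ vanish identically. By \eqref{eq:curve} and Taylor's formula,
\[
0=D(e^{-z},z)=h_j(z)e^{-jz}+O(e^{-(j+1)z+\gamma z}).
\]
So $h_j(z)=O(e^{-(1-\gamma)z})$, and $h_j\equiv0$ by Step 1. This proves the main claim by induction. For the last one, note that $\sg_0(0,z)=f_2(0)$ and $\sg_1(0,z)=f_1(0)+f_3(0)$, and that $\sg_k(t,-\log t)-\sg_k(0,z)=O(t^{1-\gamma})$. \qed

\subsection*{Appendix C. Proof of Lemma \ref{lem:jets}}
By Lemma~\ref{lem:free}, $b(0)=\wt b(0)$. Write $w_0=w(0)$. Under $(\mathbf H_3)$, either $w_0>0$ or $R$ is analytic on $\RR^2$. In both cases $R$ is analytic near $(y+w_0,y)$ for every $y>0$, and
\begin{equation}\label{eq:lim0}
\partial_x^jR(y+w_0,y)\to0\quad\text{as }y\downarrow0,\qquad j\ge0 .
\end{equation}
The same holds for $\wt M$. Hence the Taylor coefficients in Lemma~\ref{lem:free} are real-analytic functions of $z>-b(0)$, and they agree on this whole half-line. So all mixed derivatives of the differences vanish on $\{0\}\times(-b(0),\infty)$, and we may substitute $z=y-b(t)$. For every $y>0$, we get
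\begin{equation}\label{eq:sub}
\sH(t,y-b(t))\simeq\wt\sH(t,y-b(t)),\qquad\sg_k(t,y-b(t))\simeq\wt\sg_k(t,y-b(t)).
\end{equation}
On the left, $R$ is evaluated at $(y+w,y)$. On the right, $\wt R$ is evaluated at $(y+\wt a-b,\ y+\wt b-b)$.

We show by induction that $\wt b-b=O(t^k)$ for all $k\ge1$. This is true for $k=1$. Assume it for $k$. Replacing the second argument of $\wt R$ by $y$ changes $\wt\sH$ by $O(t^{k+2})$, because of the factor $\wt F_1\wt F_2$ in \eqref{eq:H}. It changes $\wt\sg_1$ by $O(t^{k+1})$, because of the factor $\wt F_2$ in \eqref{eq:g1}.

Consider the Taylor coefficients of $\oF_T\oF_2-\wt\oF_T\wt\oF_2$ up to order $k+1$, and those of $f_T\oF_2-\wt f_T\wt\oF_2$ up to order $k$. By \eqref{eq:sub}, each is a finite linear combination of the numbers $\partial_x^jR(y+w_0,y)$ and $\partial_x^j\wt R(y+\wt w_0,y)$, with weights that do not depend on $y$. Letting $y\downarrow0$ and using \eqref{eq:lim0}, we find that all these coefficients vanish. That is,
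\[
\oF_T\oF_2-\wt\oF_T\wt\oF_2=O(t^{k+2}),\qquad f_T\oF_2-\wt f_T\wt\oF_2=O(t^{k+1}).
\]
Taking ratios, the two hazards of $T$ differ by $O(t^{k+1})$. Hence $F_T-\wt F_T=O(t^{k+2})$, and then $F_2-\wt F_2=O(t^{k+2})$. This gives $\wt b-b=O(t^{k+1})$.

The induction yields $F_T\simeq\wt F_T$ and $F_2\simeq\wt F_2$. Insert these in \eqref{eq:sub}. The relation for $\sH$, divided by $tF_2$, is the first part of \eqref{eq:jets}. The relation for $\sg_0$, divided by $tf_2$, then gives the second part. \qed

\subsection*{Appendix D. Proof of Lemma \ref{lem:ZK}}
Deleting the common shock replaces $\oH$ by $\oH/\oF_3$ and $dH_0$ by $dH_0/\oF_3$. So we may assume that $F_3=\wt F_3=0$. Build both models from the same pair $(U_1,U_2)$.

The function $\PP(U_1>u,U_2>v)$ is strictly decreasing in each argument on $[0,1)^2$. It has the same value at $(F_1(t),F_2(t))$ and at $(\wt F_1(t),\wt F_2(t))$. Hence $F_2-\wt F_2$ and $\wt F_1-F_1$ have the same sign on $[0,\tau]$.

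Suppose, say, that $F_2(t)>\wt F_2(t)$, and let $s$ be the last zero of $F_2-\wt F_2$ before $t$. Put $E=\{s<X_2\le t,\ X_2<X_1\}$ and define $\wt E$ likewise. On $\wt E$, with $r=\wt X_2$, we have
\[
F_2(s)<U_2\le\wt F_2(r)<F_2(r),\qquad U_1>\wt F_1(r)>F_1(r).
\]
So $\wt E\subset E$. Moreover, $E\setminus\wt E$ contains $\{U_1>F_1(t),\ \wt F_2(t)<U_2<F_2(t)\}$, which has positive probability. But $\PP(E)=H_0(t)-H_0(s)=\PP(\wt E)$, a contradiction. \qed

\subsection*{Appendix E. Proofs of Theorems \ref{th:ties} and \ref{th:hidden}}
Assumption $(\mathbf H_2)$ says that $w-w_0$ has a nonzero Taylor series. Comparing leading terms, we obtain:
\begin{equation}\label{eq:F}
\text{if $\varphi$ is analytic near $w_0$ and $\varphi\circ w\simeq0$, then $\varphi$ vanishes near $w_0$.}
\end{equation}
Suppose that \eqref{eq:jets} holds with $\kappa\simeq\wt\kappa$ and $w\simeq\wt w$. Apply \eqref{eq:F} to $\varphi(s)=(R-\wt R)(y+s,y)$, for each large $y$. By analyticity, $R=\wt R$ everywhere, that is, $\Cop=\wt\Cop$.

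\emph{Theorem~\ref{th:ties}.} The copula is absolutely continuous and the margins are continuous, so $\PP(X_1=X_2<\infty)=0$. Hence $\PP(T=C\in dt)=\oH(t)\,dF_3(t)/\oF_3(t)$. Since $\oH>0$, this gives $F_3=\wt F_3$ on $[0,\tau]$. Delete the common shock, as in Appendix D.

By Lemma~\ref{lem:free}, $f_i(0)=\wt f_i(0)$ for $i=1,2$. Exchanging the two labels if necessary, we may assume that $f_1(0)<f_2(0)$. Then both models satisfy $(\mathbf H_3)$. Lemma~\ref{lem:jets} gives $F_1\simeq\wt F_1$ and $F_2\simeq\wt F_2$, so $\kappa\simeq\wt\kappa$ and $w\simeq\wt w$. Thus $\Cop=\wt\Cop$, and Lemma~\ref{lem:ZK} finishes the proof.

\emph{Theorem~\ref{th:hidden}(a).} Differentiate the first relation of \eqref{eq:jets} in $y$ and subtract the second. This gives $\kappa R_x(y+w,y)\simeq\wt\kappa\wt R_x(y+\wt w,y)$. Now differentiate the first relation in $t$, and eliminate $\wt R$ and $\wt R_x$. For every $y>0$, we obtain
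\begin{equation}\label{eq:lin}
\alpha_1\,R(y+w,y)+\alpha_2\,R_x(y+w,y)\simeq0,\qquad\alpha_1=\frac{\kappa'}\kappa-\frac{\wt\kappa'}{\wt\kappa},\quad\alpha_2=w'-\wt w'.
\end{equation}
We claim that $\alpha_1\simeq\alpha_2\simeq0$. Suppose not, and put $r_y(s)=R(y+s,y)$. Take $0<y_1<y_2$. Formal power series form an integral domain, so the determinant of the two equations \eqref{eq:lin} at $y_1$ and $y_2$ has zero Taylor series. This determinant is the Wronskian of $r_{y_1}$ and $r_{y_2}$, evaluated at $w(t)$. By \eqref{eq:F} and analyticity, $r_{y_1}$ and $r_{y_2}$ are linearly dependent on $(-y_1,\infty)$.

Since $\Cop\ne\Pi$, the values $y>0$ with $r_y\equiv0$ form a discrete set. Fix $y_2$ outside this set. For every $y_1<y_2$ outside it, $r_{y_2}$ is a multiple of $r_{y_1}$ on $(-y_1,\infty)$. But $r_{y_1}(s)\to R(0,y_1)=0$ as $s\downarrow-y_1$, so $r_{y_2}(-y_1)=0$. Thus the analytic function $r_{y_2}$ vanishes on a dense subset of $(-y_2,0)$. This contradicts the choice of $y_2$ and proves the claim.

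Since $b\simeq\wt b$, the relation $\alpha_2\simeq0$ gives $a'\simeq\wt a'$. We have $\kappa'/\kappa=-f_3/\oF_3-a'$, so $\alpha_1\simeq0$ gives $F_3\simeq\wt F_3$. By analyticity, $F_3=\wt F_3$ on $[0,\tau]$. Then $\oF_1=\oF_T/\oF_3$ gives $F_1\simeq\wt F_1$. Therefore $\kappa\simeq\wt\kappa$ and $w\simeq\wt w$, so $\Cop=\wt\Cop$. Lemma~\ref{lem:ZK} finishes the proof.

\emph{Parts (b) and (c).} If either copula differs from $\Pi$, apply (a) to that model. If both equal $\Pi$, the cumulative hazard of $T$ is $\int dH_1/\oH$ in both models. This proves (b). Part (c) follows from $F_T\simeq\wt F_T$ and analyticity. \qed

\subsection*{Appendix F. Proof of Theorem \ref{th:rootn}}
The closure of the inadmissible set is semialgebraic, of codimension at least two. So $\Theta^\circ$ is a connected analytic manifold. Consider the increments $\theta\mapsto H_k(t)-H_k(s)$, for $k=0,1$ and $0<s<t\le1$. They are real-analytic on $\Theta^\circ$ by Appendix A, and they determine the observed law on $\{Y\le1\}$.

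Let $r$ be the largest number of increments whose differentials are independent at some point, and let $\Psi:\Theta^\circ\to\RR^r$ consist of $r$ such increments. By analyticity and connectedness, $\Psi$ is a submersion outside a closed null set. Its critical values form a null set by Sard's theorem. Hence $\Psi(\theta)$ is a regular value for almost every $\theta$.

We also discard the null set where $V$ has rank one or $W_1=W_2$. Elsewhere, $P_V^2$ is not a product, so $\Cop_V\ne\Pi$. Also $F_1\ne F_2$, so $(\mathbf H_2)$ holds.

Fix one of the remaining $\theta\in\Theta$. Let $E$ be the compact set of points of $\Theta$ with the same increments as $\theta$. Around each point of $E$, choose coordinates $(\Psi,\zeta)$ ranging over a box. By the maximality of $r$, no increment depends on $\zeta$. So all points of the box with $\Psi=\Psi(\theta)$ have the same observed law as $\theta$ on $\{Y\le1\}$. By Theorem~\ref{th:hidden}(a) and the analyticity of the margins, they have the same law of $(T,C)$.

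The map $\theta'\mapsto\PP_{\theta'}(T>s,C>t)$ is smooth. On a smaller box it therefore satisfies
\[
|\PP_{\theta'}(T>s,C>t)-\PP_\theta(T>s,C>t)|\le K|\Psi(\theta')-\Psi(\theta)|\le K\Delta(\theta',\theta).
\]
Finitely many of these boxes cover $E$. By compactness, they contain every $\theta'\in\Theta$ for which $\Delta(\theta',\theta)$ is small enough. The theorem follows from \eqref{eq:DKW}. \qed

\subsection*{Appendix G. Proof of Theorem \ref{th:minimax}: upper bounds}
Constants depend only on $(\sigma,\mathcal D,B)$, and we may assume that $\epsilon$ is small.

By Cauchy's inequalities, there is $t_0\le1$ such that $a$ and $b$ are holomorphic and uniformly bounded on a neighbourhood of the disc $|t|\le t_0$. By Proposition~\ref{pr:class}(iv) with $r=1/10$, the functions $\sH$ and $\sg_1$ are holomorphic for $|t|\le t_0$ and $z\in\mathbb C$, and are bounded by $Ke^{2|z|/9}$. Put $D_H=\sH-\wt\sH$, $D_1=\sg_1-\wt\sg_1$ and $z_0=-\log t_0$.

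\emph{Step 1: continuation around the origin.} On $\operatorname{Re}z\ge z_0$, define
\[
\Gamma_H(z)=D_H(e^{-z},z),\qquad\Gamma_1(z)=\int_0^\infty e^{-z-s}D_1(e^{-z-s},z+s)\,ds .
\]
Both are holomorphic and bounded by $Ke^{2|z|/9}$. For real $z$, they are the differences of $\oH(e^{-z})$ and of $H_1(e^{-z})$ between the two models, so they are at most $2\epsilon$ in modulus.

Let $\Gamma$ be either function. Apply the Phragm\'en--Lindel\"of principle and the two-constants theorem to $\Gamma(z)e^{\pm2iz/9}$, in the two quadrants with vertex $z_0$. This gives
\[
|\Gamma(z)|\le Ke^{2|\operatorname{Im}z|/9}\,\epsilon^{\,1-2|\arg(z-z_0)|/\pi}.
\]
We have $\Gamma_1'(z)=-e^{-z}D_1(e^{-z},z)$. Using Cauchy's inequality on discs of radius $1/2$, we get, for $D\in\{D_H,D_1\}$ and every integer $N\ge1$,
\begin{equation}\label{eq:nodes}
|D(e^{-z},z)|\le Ke^{KN}\epsilon^{c/N}\qquad\text{if }\operatorname{Re}z=z_0+1,\quad|\operatorname{Im}z|\le(2N+1)\pi .
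\end{equation}

\emph{Step 2: interpolation between the branches of the logarithm.} Fix $t$ with $|t|=t_1:=t_0/e$, and write $t=e^{-z_t}$ with $|\operatorname{Im}z_t|\le\pi$. The function $\varphi(\zeta)=D(t,z_t+2\pi i\zeta)$ is entire and bounded by $Ke^{4\pi|\zeta|/9}$. At the integers $k$ with $|k|\le N$ it obeys the bound \eqref{eq:nodes}, because $e^{-z_t-2\pi ik}=t$.

Put $p_N(\zeta)=\prod_{|k|\le N}(\zeta-k)$. On any fixed bounded set, $p_N(\zeta)$ and $p_N(\zeta)/(\zeta-k)$ are bounded by $K(N!)^2$. Also $|p_N'(k)|=(N-k)!(N+k)!\ge(N!)^2$. So the Lagrange basis polynomials are bounded on that set, uniformly in $N$.

On the circle $|\zeta|=2N$, we have $|p_N|\ge2N(3N^2)^N$. For large $N$, Hermite's contour formula therefore bounds the interpolation remainder on the bounded set by
\[
K\,\frac{(N!)^2\,e^{8\pi N/9}}{N(3N^2)^N}\le K\Big(\frac{e^{8\pi/9-2}}3\Big)^N\le K(3/4)^N .
\]
Thus $|\varphi|\le Ke^{KN}\epsilon^{c/N}+K(3/4)^N$ there. Take for $N$ the integer part of a small multiple of $\sqrt{\log(1/\epsilon)}$, and use the maximum principle in $t$. For $|t|\le t_1$ and $z$ in any fixed bounded set, we obtain
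\[
|D_1(t,z)|\le\eta,\qquad|D_H(t,z)|\le\eta|t|,\qquad\text{where }\eta=K\exp\{-c\sqrt{\log(1/\epsilon)}\}.
\]
The second bound uses $D_H(0,z)=0$ and the Schwarz lemma.

\emph{Step 3: the closed system.} Since $R(x,0)=0$ for all $x$, \eqref{eq:edge} holds for both models. Put $e(t)=\sup_{0\le s\le t}|b(s)-\wt b(s)|$. For bounded $z$, we have $|\partial_z\wt\sH|\le Kt^2$ and $|\partial_z\wt\sg_1|\le Kt$. Hence, for small $t\ge0$,
\[
|\oF_T\oF_2-\wt\oF_T\wt\oF_2|\le Kt\{\eta+te(t)\},\qquad|f_T\oF_2-\wt f_T\wt\oF_2|\le K\{\eta+te(t)\}.
\]
As in Appendix C, we take ratios and integrate. We find that $|F_T-\wt F_T|$ and $|F_2-\wt F_2|$ are at most $Kt\{\eta+te(t)\}$. So $e(t)\le K\{\eta+te(t)\}$. On a fixed small interval $[0,t_2]$, this gives $e\le K\eta$ and $|F_T-\wt F_T|\le K\eta$.

The function $F_T-\wt F_T$ is holomorphic and bounded on $\mathcal D$. The two-constants theorem in $\mathcal D\setminus[0,t_2]$ gives $|F_T-\wt F_T|\le K\eta^c$ on $[0,1]$. This proves (a). The upper bound in (b) follows from (a) and \eqref{eq:DKW} with $\epsilon=n^{-1/4}$. \qed

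\subsection*{Appendix H. Proof of Theorem \ref{th:minimax}: lower bound}
Let $J$ be a large integer. We construct two models without common shock whose observed laws are $Ke^{-J^2/3}$ apart, while their survival functions are $e^{-KJ\log J}$ apart. We use a standard fact about polynomials of degree $O(J)$ in one or two variables. The maximum modulus on a box, of fixed size and in a fixed bounded region, and the sum of the moduli of the coefficients are within a factor $e^{KJ}$ of each other.

\emph{Step 1: a polynomial that is small on the exponential curve.} Let $h$ be the density of a sum of $J^2$ independent exponential variables, with $J$ of each rate $1,\dots,J$. One rate is $1$, so $0\le h\le1$. The Laplace transform of $h$ is $\prod_{j=1}^J\{j/(j+s)\}^J$. Partial fractions give $h(z)=P(z,e^{-z})$, where $P$ has degree $J-1$ in its first variable and $J$ in its second. The coefficient of $z^{J-1}t^j$ in $P(z,t)$ has modulus
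\[
\Big\{J\binom{J-1}{j-1}\Big\}^J\Big/(J-1)! .
\]
For a central $j$, this is at least $2^{J(J-1)}/(J-1)!$.

Choose $Z\ge0$ such that $e^{-Z}|t|e^{|t|+1}\le1/4$ on $\mathcal D$. Let $(z_*,t_*)$ maximize $|P|$ on $[-Z-1,-Z]\times[0,1]$, and put $P_0=P/P(z_*,t_*)$. The coefficients of $P_0$ are at most $e^{KJ}$. Since $\log2>1/2$,
\begin{equation}\label{eq:small}
|P_0(-\log t,t)|\le e^{-J^2/2},\qquad0<t\le1 .
\end{equation}
Put $\mu=e^{z_*}$. On $[0,1]$, define the margins
\[
F_1(t)=\mu t,\qquad F_2(t)=\mu te^{t-t_*},
\]
and extend them smoothly beyond $1$, subject to $(\mathbf H_1)$. Both formulas are bounded by $1/4$ on $\mathcal D$. On the curve $(x,y)=(-\log F_1(t),-\log F_2(t))$, $0<t\le1$, we have $x+z_*=-\log t$ and $x-y=t-t_*$. Define
\begin{gather*}
G_0(x,y)=P_0(x+z_*,\,x-y+t_*),\qquad G(x,y)=\{G_0(x,y)G_0(-y,-x)\}^2,\\
\phi(s)=G(s,0),\qquad Q(x,y)=\phi(x-y)-G(x,y).
\end{gather*}
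These polynomials have degree at most $8J$ and coefficients at most $e^{KJ}$, and $\phi(0)=1$. Since $G(0,y)=G(-y,0)$, the polynomial $Q$ vanishes on both axes. The polynomial $G$ and its first derivatives are multiples of $G_0$. So \eqref{eq:small} gives, on the curve,
\begin{equation}\label{eq:Gsmall}
|G|+|G_x|+|G_y|\le e^{-J^2/2+KJ}(1-\log t)^{8J}\le e^{-J^2/2+KJ\log J}\,t^{-1/4}.
\end{equation}

\emph{Step 2: an entire cut-off.} Let $q(s)=\sin\sqrt s/\sqrt s=\int_0^1\cos(r\sqrt s)\,dr$. For $s\ge0$, we have $q^2\le\min(1,1/s)$ and $|q'|\le1/6$. Put $\nu=8J+1$, $X=(4\nu J^2)^2$ and
\[
\chi(x)=1-\{1-q(x/X)^{2\nu}\}^{J^2}.
\]
This function takes values in $[0,1]$ for $x\ge0$, and
\begin{align}
|\chi(x)|&\le2e^{\sqrt{|x|}/2},&&x\in\mathbb C,\label{eq:c1}\\
|\chi(x)|+|\chi'(x)|&\le2J^2\min(1,X/x)^{8J},&&x\ge0,\label{eq:c2}\\
|1-\chi(x)|+|\chi'(x)|&\le e^{-J^2}e^{x/4},&&x\ge0.\label{eq:c3}
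\end{align}
For \eqref{eq:c1}, majorizing the power series gives $|1-q(s)^{2\nu}|\le e^{2\nu\sqrt{|s|}}$. For \eqref{eq:c2}, use $\chi\le J^2q^{2\nu}$ and $|\chi'|\le q^{2\nu-2}$, with $q$ evaluated at $x/X$. For \eqref{eq:c3}, the inequality $1-q(s)^{2\nu}\le\nu s$ gives $1-\chi\le(\nu x/X)^{J^2}$ and $|\chi'|\le(\nu x/X)^{J^2-1}$. Then use $x^k\le(4k)^ke^{x/4}$.

\emph{Step 3: the dependent model.} Let $\eta=e^{-K_1J\log J}$, where $K_1$ is a large constant, and put
\[
R(x,y)=\eta\,\chi(x)\chi(y)\,Q(x,y).
\]
The density that corresponds to $R$ is $\mathfrak c=1+(1-\partial_x)(1-\partial_y)R$. By \eqref{eq:c2}, $|R|+|\mathfrak c-1|\le\eta e^{KJ\log J}$ on the quadrant, with $K$ independent of $K_1$. Since $R$ vanishes on the axes, it defines a copula $\Cop$ when $K_1$ is large. By \eqref{eq:c1} and Cauchy's inequalities,
\[
|\mathfrak c-1|\le Ae^{\sqrt{|x|}+\sqrt{|y|}}\quad\text{on }\mathbb C^2,\qquad A=\eta e^{KJ\log J}.
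\]
Suppose that $\psi$ is entire and $|\psi(x)|\le e^{\sqrt{|x|}}$. Rodrigues' formula and Cauchy's inequality with radius $i^2$ give, for $i\ge1$,
\[
\Big|\int_0^\infty\psi L_ie^{-x}dx\Big|=\frac1{i!}\Big|\int_0^\infty\psi^{(i)}x^ie^{-x}dx\Big|\le\frac{e^i}{i^{2i}}\int_0^\infty x^ie^{(1-x)/2}dx\le K\,\frac{i!\,(2e)^i}{i^{2i}}\le\frac K{i!}.
\]
Applying this in each variable yields $|\vartheta_{ij}|\le KA/(i!\,j!)$. The coefficients with exactly one index equal to zero vanish, because the margins of $\Cop$ are uniform. Hence $\Cop\in\mathcal L(\sigma)$ for large $K_1$, and $M=(\Cop,F_1,F_2,0)$ belongs to $\mathcal P$.

\emph{Step 4: the independent model.} The cause-specific hazards of $M$ are
\[
\lambda_1=f_1\frac{\oF_2-F_2(R-R_x)}{\oF_1\oF_2+F_1F_2R},\qquad\lambda_2=f_2\frac{\oF_1-F_1(R-R_y)}{\oF_1\oF_2+F_1F_2R},
\]
with $R$ evaluated on the curve. On $[0,1]$, define $\lambda_1^\circ$ and $\lambda_2^\circ$ by the same formulas, with $(R,R_x,R_y)$ replaced by $\eta(\phi,\phi',-\phi')$ evaluated at $t-t_*$. For $t>1$, put $\lambda_i^\circ=\lambda_i$.

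The new formulas are holomorphic on $\mathcal D$, and $\lambda_i^\circ-f_i/\oF_i\to0$ uniformly on $\mathcal D$ as $J\to\infty$. So the model $M^\circ$ with copula $\Pi$, no common shock and marginal hazards $\lambda_i^\circ$ belongs to $\mathcal P$, if $B$ is large enough in terms of $\mathcal D$.

By \eqref{eq:Gsmall} and \eqref{eq:c3}, $|\lambda_i-\lambda_i^\circ|\le e^{-J^2/3}t^{-1/4}$ on $(0,1]$. In each model, $(Y,\delta)$ has the law of the first point of a marked Poisson process whose intensities are the cause-specific hazards. Coupling the two processes bounds the total variation distance between the observed laws by
\[
\sum_{i=1}^2\int_0^1|\lambda_i-\lambda_i^\circ|\,dt\le Ke^{-J^2/3}.
\]

\emph{Step 5: separation.} A direct computation gives, on $[0,1]$,
\[
\lambda_1^\circ-\frac{f_1}{\oF_1}=-\frac{\eta f_1F_2}{\oF_1(\oF_1\oF_2+\eta F_1F_2\phi)}\,\psi,\qquad\psi(t)=\phi(t-t_*)-(1-\mu t)\phi'(t-t_*).
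\]
Write $\phi(t-t_*)=\sum_k\phi_k(1-\mu t)^k$. Since $\phi(0)=1$, we have $\sum_k|\phi_k|\ge1$. Now $\psi(t)=\sum_k(1+k\mu)\phi_k(1-\mu t)^k$, so $\max_{[1/2,1]}|\psi|\ge e^{-KJ}$.

By Markov's inequality for polynomials, $\psi$ keeps its sign and at least half of this size on a subinterval of $[1/2,1]$ of length $c/J^2$. On that subinterval, the factor in front of $\psi$ has constant sign and modulus at least $c\eta$. So the cumulative hazards of $T$ in the two models differ by at least $\eta e^{-KJ}$ at one of its endpoints. Therefore
\[
\sup_{[0,1]}|F_T-F_T^\circ|\ge e^{-KJ\log J}.
\]
Take $J=\lceil2\sqrt{\log n}\rceil$. The laws of the two samples of size $n$ are then within $Kn^{-1/3}$ in total variation. Le Cam's two-point inequality gives $\mathcal R_n\ge\exp\{-K\sqrt{\log n}\log\log n\}$. \qed

\subsection*{Appendix I. Proof of Proposition \ref{pr:lim}}
We use Tsiatis' construction. Keep $F_3$, and replace $(X_1,X_2)$ by an independent pair whose cumulative hazards are the cause-specific cumulative hazards of $(X_1,X_2)$. These are continuous and finite. The observed law, ties included, is unchanged. So it suffices to check that the two cause-specific hazards are smooth and positive near $0$.

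In (a), they are $f_1(1-\partial_u\Cop)$ and $f_2(1-\partial_v\Cop)$, divided by $1-F_1-F_2+\Cop$, with $\Cop$ and its derivatives evaluated at $(F_1,F_2)$. They are smooth near $0$ and equal $f_1(0)$ and $f_2(0)$ there.

For (b), let $q$ be as in Appendix H and take
\[
R(x,y)=\eta\,xy\,q(x)^8q(y)^8\,(x-y-w_0)^2 .
\]
This function is entire of order $1/2$ and vanishes on the axes. It is bounded on the quadrant, together with $R_x$, $R_y$ and $R_{xy}$. For small $\eta>0$, it therefore defines a copula in $\mathcal A^*$ that differs from $\Pi$. If $F_2=e^{w_0}F_1$ near $0$, the observed curve starts along the line $x-y=w_0$, on which $R$, $R_x$ and $R_y$ vanish. The cause-specific hazards then equal $f_1/\oF_1$ and $f_2/\oF_2$ near $0$. \qed

\end{document}
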